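\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\colsp}{\mathrm{colsp}}
\newcommand{\Sxx}{\Sigma_{x,x}}
\newcommand{\Sxz}{\Sigma_{x,z}}
\newcommand{\Sxy}{\Sigma_{x,y}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calK}{\mathcal{K}}

\title{Proving the Optimality of SPLINCE Term by Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SPLINCE is an oblique projection that removes the covariance between embeddings and an unwanted concept while keeping their covariance with a task label. The main theorem of Holstege, Ravfogel and Wouters states that no linear map with these two properties distorts the embeddings less. We give a short, self-contained proof. We write the distortion as a sum of squares in which every term is either fixed by the constraints or equal to zero for SPLINCE. The argument covers singular covariance matrices, labels of any dimension and every positive semidefinite metric, with no case distinctions. The same sum describes all minimizers.
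\end{abstract}

\section{Introduction}

The embeddings of a neural network can carry information, such as gender, that should play no part in its predictions. Linear concept removal edits the embeddings so that they become uncorrelated with such a concept. Least-squares Concept Erasure (LEACE, \citealp{belrose}) does so with the smallest mean squared change, but may also weaken the signal for the task of interest. \citet{holstege} therefore require that the covariance with a task label stay the same. Their Theorem 1 gives the least-distorting map under both requirements, which they call SPLINCE.

The published proof of that theorem takes several pages. It changes to a basis adapted to the metric, separates the problem by rows, removes the directions of zero variance with one lemma, and reparametrizes the feasible set with another. It ends with a first-order condition and a return to the original basis.

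In this paper, we replace these steps by one observation. The distortion depends on the data only through their second moments, so we may replace the data by any finite list of vectors with the same second moments. There is such a list in which each vector is either \emph{sent to the same place by every feasible map} or \emph{left in place by SPLINCE}. Optimality then holds term by term. Apart from the spectral theorem, which is already needed to state the result, the proof uses only a dimension count and the extension of an orthonormal basis.

\section{Related work}

\textbf{Least-squares concept removal}: \citet{belrose} give two proofs for LEACE, which has the erasure constraint alone. The problem with both constraints and its solution are due to \citet{holstege}. We take from them the splitting of the whitened space into concept directions, task directions and the orthogonal complement of both. We use neither of their lemmas.

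\textbf{More general covariance constraints}: the closest later result we know is the MidSteer theorem of \citet{gaintseva}. It finds the least-distorting affine map $r$ with $\mathrm{Cov}(r(x),z_1)=\mathrm{Cov}(x,z_2)$, and the choice $z_1=(z,y)$, $z_2=(0,y)$ gives the SPLINCE constraints. It is stated for the Euclidean norm, binary labels and a cross-covariance $\mathrm{Cov}(x,z_1)$ of full column rank, and its solution is written with the pseudoinverse of the whitened cross-covariance. \citet{cohen} use restricted least squares to study erasure in several modalities, with SPLINCE as a baseline.

\textbf{Minimum-norm solutions of matrix equations}: the principle behind our proof is classical. Among matrices prescribed on a subspace, the one that vanishes on the orthogonal complement has the least Frobenius norm. This underlies the minimum-norm theorem of \citet{penrose} and the least-change property of Broyden's update \citep{dennis}. Evaluating the Frobenius norm in a convenient orthonormal basis is equally standard. One could derive the SPLINCE theorem by quoting Penrose's result after whitening. One would then still have to check that the constraints are consistent, pass to a general metric, undo a possibly singular change of variables, and match the resulting pseudoinverse formula with the oblique projection. We instead verify the oblique projection directly, with no optimization theorem and no second formula.

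\section{Theory}

Let $x\in\R^d$ be an embedding, $z$ a concept label and $y$ a task label. Both labels may be vectors, and may be discrete or continuous. We write $\Sxx$ for the covariance matrix of $x$, and $\Sxz$, $\Sxy$ for its cross-covariances with the labels. The whitening matrix is $W=(\Sxx^{1/2})^+$, the Moore--Penrose pseudoinverse of the positive semidefinite (p.s.d.) square root. For a symmetric p.s.d.\ matrix $M$, put $\|v\|_M^2=v^\T Mv$. The \emph{distortion} of $P\in\R^{d\times d}$ is
\[
D(P)=\E\big[\|Px-x\|_M^2\big].
\]
Orthogonality always refers to the Euclidean inner product.

\subsection{SPLINCE: Minimal distortion under two covariance constraints}

\begin{theorem}[\citealp{holstege}]\label{thm:main}
Suppose that $x,z,y$ have finite second moments, that $\E[x]=0$, and that $\Sxz$ and $\Sxy$ are non-zero and satisfy
\begin{equation}\label{eq:assumption}
\colsp(W\Sxz)\cap\colsp(W\Sxy)=\{0\}.
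\end{equation}
Put
\begin{gather*}
\calK=\colsp(W\Sxz)+\colsp(W\Sxy),\\
\calU=\colsp(W\Sxz)^\perp,\qquad \calV=\colsp(W\Sxy)+\calK^\perp,
\end{gather*}
and let the columns of $U$ and $V$ be orthonormal bases of $\calU$ and $\calV$. Then
\[
P^\star=W^+V(U^\T V)^{-1}U^\T W
\]
is well defined and minimizes $D(P)$ over all $P\in\R^{d\times d}$ with
\begin{equation}\label{eq:constraints}
P\Sxz=0,\qquad P\Sxy=\Sxy.
\end{equation}
\end{theorem}

The original statement has $\calU^-=\calU\cap\calK^\perp$ where we have $\calK^\perp$. These are the same space, because $\calK^\perp\subseteq\calU$. We call a matrix \emph{feasible} if it satisfies \eqref{eq:constraints}.

Appendix \ref{app:main} contains the complete proof. The idea is that whitened data have unit variance in every direction of their span, so the distortion can be summed over \emph{any} orthonormal basis of that span. We choose each basis vector in $\calK$, where the constraints leave no freedom, or in $\calK^\perp$, where SPLINCE changes nothing. The sum runs over inputs of $P$, whereas $M$ only measures outputs. This is why the metric needs no attention.

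\subsection{When is the solution unique?}

The same sum gives the exact amount by which another feasible map falls short.

\begin{corollary}\label{cor:unique}
In the setting of Theorem \ref{thm:main}, every feasible $P$ satisfies
\[
D(P)=D(P^\star)+\E\big[\|Px-P^\star x\|_M^2\big].
\]
If $M$ is positive definite, the minimizers are exactly the matrices that agree with $P^\star$ on $\colsp(\Sxx)$.
\end{corollary}

See Appendix \ref{app:unique} for the proof. For positive definite $M$, the edited embedding is thus unique almost surely. The matrix itself is unique precisely when $\Sxx$ is invertible.

\section{Discussion and Limitations}

Our contribution is the proof. The theorem belongs to \citet{holstege}, and the least-change principle is much older. The new argument also avoids a step of the original proof that does not hold as written, which we describe in Appendix \ref{app:original}. Our comparison with \citet{gaintseva} and \citet{cohen} rests on their main texts, not on the derivations in their appendices.

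Replacing the data by a finite list of vectors works because the objective is quadratic and the map is linear. The argument does not address other objectives, non-linear edits or downstream accuracy.

\section{Conclusion}

The distortion of a feasible map consists of terms that the constraints dictate and terms that can be made zero. SPLINCE makes all terms of the second kind zero. This proves its optimality for all p.s.d.\ metrics at once and identifies the other minimizers.

\appendix

\section{Proofs of theorems}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $S=\Sxx^{1/2}=W^+$. By the spectral theorem, $\Sxx$, $S$ and $W$ have the same column space $\calW$, on which $S$ and $W$ are inverse to each other. The columns of $\Sxz$ and $\Sxy$ lie in $\calW$: if $u\perp\calW$, then $u^\T x$ has variance zero, so $u^\T\Sxz=0$ and $u^\T\Sxy=0$.

\paragraph{Step 1: Feasibility.}
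By \eqref{eq:assumption},
\[
\R^d=\colsp(W\Sxz)\oplus\colsp(W\Sxy)\oplus\calK^\perp=\calU^\perp\oplus\calV.
\]
Hence $U^\T V$ is square. It is invertible, since $U^\T Vc=0$ gives $Vc\in\calU^\perp\cap\calV=\{0\}$ and so $c=0$. From $U^\T W\Sxz=0$ we get $P^\star\Sxz=0$. The matrix $V(U^\T V)^{-1}U^\T$ fixes the columns of $V$, so
\begin{equation}\label{eq:fix}
P^\star v=SWv=v\qquad\text{whenever } v\in\calW \text{ and } Wv\in\calV.
\end{equation}
In particular, $P^\star\Sxy=\Sxy$.

\paragraph{Step 2: Optimality.}
Extend an orthonormal basis $e_1,\dots,e_k$ of $\calK\subseteq\calW$ to an orthonormal basis $e_1,\dots,e_m$ of $\calW$, and put $v_i=Se_i$. Since $\sum_i e_ie_i^\T$ is the identity on $\calW$, we have $\sum_i v_iv_i^\T=S^2=\E[xx^\T]$. Therefore, for every $P$,
\begin{equation}\label{eq:sum}
D(P)=\mathrm{tr}\big(M(P-I)\,\E[xx^\T]\,(P-I)^\T\big)=\sum_{i=1}^m\|Pv_i-v_i\|_M^2 .
\end{equation}
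\begin{itemize}
\item If $i\le k$, then $v_i\in S\calK=\colsp(\Sxz)+\colsp(\Sxy)$. By \eqref{eq:constraints}, the vector $Pv_i$ is the same for all feasible $P$.
\item If $i>k$, then $Wv_i=e_i\in\calK^\perp\subseteq\calV$. By \eqref{eq:fix}, the $i$th term is zero for $P=P^\star$.
\end{itemize}
All terms of \eqref{eq:sum} are non-negative, so $P^\star$ minimizes each of them over the feasible matrices. \qed

\subsection{Proof of Corollary \ref{cor:unique}}\label{app:unique}

Let $P$ be feasible. Step 2 shows that $P^\star v_i=Pv_i$ for $i\le k$ and $P^\star v_i=v_i$ for $i>k$. Thus
\[
D(P)-D(P^\star)=\sum_{i>k}\|Pv_i-v_i\|_M^2=\sum_{i=1}^m\|(P-P^\star)v_i\|_M^2=\E\big[\|Px-P^\star x\|_M^2\big],
\]
where the last equality is the trace computation in \eqref{eq:sum} with $P-P^\star$ in place of $P-I$. For positive definite $M$, this vanishes exactly when $P$ and $P^\star$ agree on $v_1,\dots,v_m$, which span $\calW$. Finally, any matrix that agrees with $P^\star$ on $\calW$ is feasible, because $\calW$ contains the columns of $\Sxz$ and $\Sxy$. \qed

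\section{Additional remark on the original proof}\label{app:original}

This remark is not needed for the results above. Take $\Sxx$ invertible and write $Q=V(U^\T V)^{-1}U^\T$. The last step in Appendix A.1 of \citet{holstege} asserts that $B=W^{-1}$ minimizes the squared length of each row of $BQ-W^{-1}$ even when $B$ is unconstrained. This can fail when $Q$ is oblique. Let $x\in\R^2$ be standard Gaussian, $z=x_1$ and $y=x_1+x_2$. Then
\[
W=I,\qquad Q=\begin{pmatrix}0&1\\0&1\end{pmatrix}.
\]
The first row of $BQ-I$ has squared length $2$ for $B=I$, but squared length $1$ for $B=\mathrm{diag}(0,1)$. The second choice gives LEACE, which violates $P\Sxy=\Sxy$, so the theorem is unaffected. The example shows that this constraint must be used in the comparison with other maps. In our proof it enters through the terms with $i\le k$.

\end{document}
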